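# The Limits of Sharing a Corruption Set among Factors with Unknown Noise Levels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In multi-factor regression with correlated corruption, the same fraction $\gamma$ of the rows is corrupted in all $M$ responses. We study how much accuracy this sharing can provide when each factor is judged against its own unknown noise level. The noise is deterministic and orthogonal across factors, the design has $p$ columns and satisfies leverage and subset conditions, and the sample is large enough. For $j\ge\sqrt{pM}$, we show that the minimax value of the $j$-th largest relative error is of order $\sqrt{\gamma pM}/j$, compared with $\sqrt{\gamma p/j}$ for equal noise levels. An estimator that protects every factor must have error $\Omega(\sqrt\gamma)$ on all factors of some uncorrupted dataset. We also locate the limit of fitting all factors on one common set of rows. Every such method has unbounded $j$-th largest error when $j\le\gamma M/4$. Once $j$ exceeds a sufficiently large multiple of $\gamma M$, a new convex consolidation rule achieves error $O(\sqrt{\gamma pM}/j)$ in polynomial time, up to a chosen tolerance.

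## 1 INTRODUCTION

A respondent who fakes a personality questionnaire tends to spoil every trait score at once. The RMFP model [1] makes this a regression problem in which $M$ responses, called factors, share a design and a set of corrupted rows. Each factor flags suspicious rows, the flags are merged by consensus or majority, and the factors are refitted on the merged set. The intended benefit is that factors learn about the corruption from one another. However, the guarantee in [1] bounds each error by a constant times the noise level, which separate fits already achieve [2]. We ask how much better the guarantee can be.

When the noise levels are equal, the adversary must divide one budget among the factors, and the typical error eventually falls like $M^{-1/2}$. But factors need not be equally predictable, which raises three difficulties. 1) **Noise levels cannot be estimated.** A factor with a few large residuals may be noisy and clean, or noiseless and corrupted. 2) **Factors disagree.** Each may have good reason to delete different rows, and a common set cannot satisfy them all. 3) **Scales and rows must be chosen together.** Comparing residuals across factors requires scales, and the scales depend on which rows are kept.

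Under the assumptions of Section 3, our contributions are the following.

- **A minimax rate.** For $j\ge\sqrt{pM}$, the $j$-th largest relative error has minimax order $\sqrt{\gamma pM}/j$. When $M\ge p$, about $\sqrt{pM}$ factors can be held at error $\Omega(\sqrt\gamma)$, compared with about $p$ for equal noise levels. We also give the dependence on the ratio of the noise levels.
- **The cost of protecting factors.** Suppose an estimator keeps the errors of all but $j-1$ factors bounded, where $j\le M/2$. Then on some clean dataset a quarter of the factors have error $\Omega(\sqrt{\gamma\min(1,p/j)})$.
- **A threshold for common sets.** Every rule that selects one set of rows must sacrifice $\lfloor\gamma M/4\rfloor$ factors in the worst case. This count is optimal up to a constant once $\gamma M\ge4$.
- **An efficient consolidation rule.** Beyond that threshold, alternating least squares with a convex program achieves error $O(\sqrt{\gamma pM}/j)$, up to a tolerance, without knowing the noise levels.

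Earlier work is discussed in Section 2 and the problem is defined in Section 3. Section 4 gives the rule, Section 5 states the results, and Section 6 constructs the hard instances. The remaining proofs follow the references.

## 2 RELATED WORK

**Robust regression:** Hard thresholding for one response is analyzed in [2, 3], and [1] adds consolidation across responses. Gao [4] obtains minimax rates for multivariate regression under Huber contamination and shows that columnwise estimation is suboptimal. Diakonikolas et al. [5] study optimal rates for one response with clean covariates. These two works restrict the noise distribution, whereas we restrict only its Gram matrix.

**Estimation with unknown covariance:** A mean can be estimated with Euclidean error $O(\sqrt{\gamma\|\Sigma\|})$ under a covariance bound alone [6, 7]. This corresponds to our case of $p=1$ and equal noise levels, which is not new. Direction-dependent accuracy is available under higher-moment assumptions [8].

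The closest work is by Chen and Cherapanamjeri [9]. For unrestricted covariance in dimension $M$, they show that Mahalanobis error of order $\sqrt{M\gamma}$ is unavoidable, and that the error is unbounded once $\gamma\ge1/(M+1)$. Sections 6.2 and 6.3 use their device of forcing an exact answer through a degenerate hypothesis. We show that a price remains for exactly diagonal covariance, determine how many coordinates must pay it, and give an efficient estimator for the rest. Section 6.3 is also related to the propagation of cellwise outliers [10].

**Proportional voting:** Our general upper bound uses the stable lotteries of Cheng, Jiang, Munagala and Wang [11], followed by smallest-ball aggregation as in [12]. Our logarithmic objective is motivated by the link between Nash welfare and proportional fairness [13]. Convexity of an operator norm under exponential diagonal scaling is classical [14]. We include the short proofs of the versions we need.

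## 3 PROBLEM SETTING

Let $X\in\mathbb R^{n\times p}$ have rows $x_i^T$ and be whitened so that $X^TX=I$. The responses form $Y\in\mathbb R^{n\times M}$. A subscript $A\subseteq[n]$ selects rows, $\bar A$ is the complement of $A$, and a superscript $(m)$ selects a column. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $c,C>0$ are absolute constants. Fix an integer $k\ge1$ and put $\gamma=k/n$.

**DEFINITION 1. *Explanation.*** An explanation of $Y$ consists of matrices $B,E,U$ and noise levels $\sigma_1,\dots,\sigma_M>0$ such that
$$Y=XB+E+U,\qquad X^TE=0,\qquad E^TE\preceq\operatorname{diag}(\sigma_1^2,\dots,\sigma_M^2),\tag{1}$$
and $U$ vanishes outside a set $T$ of at most $k$ rows. Its *spread* is $\max_m\sigma_m/\min_m\sigma_m$.

The target $B=X^T(Y-U)$, with columns $\beta^{(m)}$, is the least squares fit to the uncorrupted data. Also $E=(I-XX^T)(Y-U)$, so an explanation is specified by $U$ and $\sigma$.

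**DEFINITION 2. *Strict explanation.*** An explanation is strict if $E^TE=\operatorname{diag}(\sigma_m^2)$ and all columns of $U$ have exactly the same support.

A strict explanation has the correlated corruption property of [1], and $\sigma_m=\|E^{(m)}\|$. Our upper bounds hold for all explanations. Our minimax lower bounds hold already for strict ones.

**DEFINITION 3. *Design conditions.*** Throughout, there are $\mu\ge1$ and $\alpha\in[2\gamma,1)$ such that
$$\|x_i\|^2\le\mu p/n\ \text{ for all }i,\qquad\|X_A\|^2\le\tfrac12\ \text{ whenever }|A|\le\alpha n.\tag{2}$$
We write $\theta=\max_{|A|\le2k}\|X_A\|^2$.

The second condition is subset strong smoothness. It is equivalent to the subset strong convexity condition $X_{\bar A}^TX_{\bar A}\succeq I/2$. Informal statements treat $\mu$ and $\alpha$ as constants. The lower bounds also require
$$k\ge256\,\mu pM\log(2M).\tag{3}$$

An estimator is any deterministic map $(X,Y)\mapsto\hat B$. Its relative errors are
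$$\mathrm{err}_m=\|\hat\beta^{(m)}-\beta^{(m)}\|/\sigma_m,$$
and $\mathrm{err}_{(j)}$ is the $j$-th largest. In the scaling $X^TX=nI$, and for a strict explanation, $\mathrm{err}_m$ is the coefficient error divided by $\|E^{(m)}\|/\sqrt n$. The minimax risk is
$$\mathcal R_j(\kappa)=\inf_{\hat B}\ \sup\ \mathrm{err}_{(j)},$$
where the supremum is over all $Y$ and all explanations of $Y$ with spread at most $\kappa\in[1,\infty]$.

A *common-set estimator* chooses from the data a set $S$ with $X_S$ of full column rank, and fits every factor by least squares on $S$. The formulation in [1, Eq. (3)] has this form for every choice of its thresholding and consolidation functions.

## 4 PROPORTIONAL CONSOLIDATION

### 4.1 Corruption Consolidation

Fix a deletion budget $K\le n$ and a tolerance $\eta>0$. Given a residual matrix $R$, choose row weights $w\in(0,1]^n$ and factor scales $s\in[\eta^2,\infty)^M$ to minimize
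$$\Phi(w,s)=\frac1M\sum_{m=1}^M\log s_m+\frac1K\sum_{i=1}^n\log\frac1{w_i}\quad\text{subject to}\quad R^TWR\preceq\operatorname{diag}(s),\tag{4}$$
where $W=\operatorname{diag}(w)$. The program is convex in $(\log w,\log s)$.

Downweighting $k$ rows by a constant factor costs about $k/K$. Reducing $j$ scales by a constant factor gains about $j/M$. A coalition of order $Mk/K$ factors can therefore pay for the removal of any $k$ rows, whatever units those factors are measured in.

### 4.2 Algorithm

**Algorithm 1: PROPORTIONAL CONSOLIDATION**

**Input:** $X,Y$, budget $K$, tolerances $\eta,\rho>0$.

1. Set $w_i=1$ and $s_m=\|Y\|^2+\eta^2$ for all $i,m$.
2. Set $R=Y-X(X^TWX)^{-1}X^TWY$.
3. Find a feasible point $(w',s')$ of (4) whose value is within $\rho$ of the minimum.
4. If $\Phi(w',s')<\Phi(w,s)-\rho$, replace $(w,s)$ by $(w',s')$ and return to line 2.
5. Output $S=\{i:w_i>1/2\}$ and the least squares fit $\hat B$ on $S$.

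## 5 RECOVERY ANALYSIS

### 5.1 All Estimators

**THEOREM 1.** *Assume (2) and (3). For $1\le j\le M$ and $1\le\kappa\le\infty$, put*
$$\psi=\min\Big\{\kappa\sqrt{p/j},\ \sqrt{pM}/j\Big\}.$$
*Then*
$$c\sqrt\gamma\,\min\{1,\psi\}\ \le\ \mathcal R_j(\kappa)\ \le\ C\min\big\{\sqrt\theta,\ \sqrt{\mu\gamma}\,\psi\big\}.$$
*The lower bound holds even over strict explanations.*

For bounded $\mu$, the two sides match whenever $\psi\le1$. They match for every $j$ when $\theta=O(\gamma)$. For example, mean estimation has $p=1$, $x_i=n^{-1/2}$ and $\theta=2\gamma$. For $\gamma\le1/4$ and under (3), it gives
$$\mathcal R_j(\kappa)\asymp\sqrt\gamma\,\min\Big\{1,\ \frac{\kappa}{\sqrt j},\ \frac{\sqrt M}{j}\Big\}.$$

The estimator in Theorem 1 depends on $j$. The next result shows that protecting more factors makes the typical factor less accurate.

**THEOREM 2.** *Assume (2), and allow any spread.*

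*(a) For each $1\le j\le M$, some estimator satisfies, for every explanation,*
$$\sum_{i=j}^M\mathrm{err}_{(i)}^2\le C\mu\gamma pM/j.\tag{5}$$

*(b) Assume also (3) and $2j-1\le M$. Suppose an estimator has $\sup\mathrm{err}_{(j)}<\infty$ over strict explanations. Then there is an explanation with $U=0$ and equal noise levels in which at least $M/4$ factors satisfy*
$$\mathrm{err}_m\ge\tfrac1{17}\sqrt{\gamma\min(1,p/j)}.$$
*If $j=1$, all $M$ factors do.*

Thus, under (3) and for bounded $\mu$, the bound (5) is optimal for $p\le j\le M/8$. The case $j=1$ covers every estimator that bounds each factor's error by a multiple of that factor's own noise. Its worst-case average relative error is $\Omega(\sqrt\gamma)$, however many factors share the corruption.

### 5.2 One Common Set

**LEMMA 1.** *Assume (2). Let $q=K/k\ge3$, $3K\le\alpha n$ and $\rho\le1/q$. When Algorithm 1 stops, $|\bar S|\le2K$. Moreover, for every explanation, the set*
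$$J=\{m:s_m>q\max(\sigma_m,\eta)^2\}$$
*has fewer than $36M/q$ elements.*

**THEOREM 3.** *Under the hypotheses of Lemma 1, put $\Lambda=\log(1+\|Y\|^2/\eta^2)$. Algorithm 1 stops within $1+\Lambda/\rho$ rounds and runs in time polynomial in $n,M,\Lambda,1/\rho$ in real arithmetic. For every explanation,*
$$\sum_{m\notin J}\frac{\|\hat\beta^{(m)}-\beta^{(m)}\|^2}{\max(\sigma_m,\eta)^2}\le40\,q\mu\gamma p.$$

With $\rho=1/K$, one run satisfies the theorem for all $k\le K/3$ simultaneously. Taking $q$ to be a large constant gives 99% of the factors a root mean square error $O(\sqrt{\gamma p/M})$ relative to $\max(\sigma_m,\eta)$. For $M\ge p$, this is the optimal order even when the noise levels are equal.

**THEOREM 4.** *Assume (2), allow any spread, and let $1\le j\le M$.*

*(a) If (3) holds and $j\le\gamma M/4$, every common-set estimator has $\sup\mathrm{err}_{(j)}=\infty$ over strict explanations.*

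*(b) If $j\ge111\gamma M/\alpha$, some common-set estimator satisfies (5). If $j\ge222\gamma M/\alpha$, some common-set estimator has $\mathrm{err}_{(j)}\le C\sqrt{\mu\gamma pM}/j$ for every explanation.*

Theorem 1 of [1] puts no factor index on its noise term. Suppose that term is read as each factor's own noise, and arbitrary noise vectors are allowed. Then, under (2) and (3), part (a) rules out such a guarantee for every common-set estimator once $M\ge4/\gamma$. This does not concern the equal-variance Gaussian noise in the experiments of [1].

## 6 HARD INSTANCES

This section proves the three lower bounds, assuming (2) and (3). It uses two lemmas proved in Appendix C. The first lets us ignore strictness, at the cost of a factor $\sqrt2$ in the errors.

**LEMMA 2.** *If $Y$ has an explanation with at most $k/2$ corrupted rows, then it has a strict explanation with the same $B$ and noise levels $\sqrt2\,\sigma_m$.*

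The second supplies row-sparse blocks that move the fit and together look like noise.

**LEMMA 3.** *Let $q,g$ be positive integers with $qg\le2M$, and put $\delta_g=\frac16\sqrt{\gamma\min(1,p/g)}$. There are $F_1,\dots,F_q\in\mathbb R^{n\times g}$, each with at most $k/2$ nonzero rows, and unit vectors $v_1,\dots,v_g$, such that*
$$\big\|(I-XX^T)[F_1,\dots,F_q]\big\|\le2,\qquad\langle v_l,X^TF_a^{(l)}\rangle\ge\delta_g\ \text{ for all }a,l.$$

Any factors not used in a construction have zero response.

### 6.1 Lower Bound in Theorem 1

Suppose first that $j\le M/3$. Put
$$d=\big\lfloor\min\{\kappa^2,\ M/(3j),\ j\}\big\rfloor\ge1,\qquad q=d+1,\qquad g=\lceil2j/d\rceil\le3j/d.$$
Then $\binom q2g\le d^2g\le3jd\le M$, so Lemma 3 applies. Place $g$ factors on each edge of the complete graph on $[q]$:
$$Y^{(a,b,l)}=F_a^{(l)}-F_b^{(l)},\qquad a<b,\quad l\le g.$$

Each vertex $h$ gives an explanation. On the edges at $h$, the term $\pm F_h^{(l)}$ is declared to be corruption. All other columns of $U$ are zero.

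To find the noise levels, write $\bar F=(I-XX^T)[F_1,\dots,F_q]$. The noise columns on the edges at $h$ are, up to sign, distinct columns of $\bar F$. They form a matrix of norm at most $2$. The noise on the other edges is $\bar F(N\otimes I_g)$, where $N$ is the signed incidence matrix of the complete graph on the other $d$ vertices. Since $\|N\|^2\le d$, this matrix has norm at most $2\sqrt d$. Splitting a vector $z$ accordingly gives
$$\|Ez\|^2\le8\|z'\|^2+8d\|z''\|^2.$$
So (1) holds with $\sigma_m^2=8$ on the edges at $h$ and $\sigma_m^2=8d$ elsewhere. The spread is at most $\sqrt d\le\kappa$.

The coefficient of factor $(a,b,l)$ is $X^TF_a^{(l)}$ under explanation $b$, and $-X^TF_b^{(l)}$ under explanation $a$. These vectors are at least $2\delta_g$ apart. Any estimate is therefore off by at least $\delta_g$ under one of the two explanations. Charge the factor to that endpoint.

Some vertex receives at least $\binom q2g/q=dg/2\ge j$ charges. Under its explanation, $\mathrm{err}_{(j)}\ge\delta_g/\sqrt8$. This is the claimed order, because
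$$\frac pg\ge\frac{pd}{3j}\ge\frac p{6j}\min\Big\{\kappa^2,\frac M{3j},j\Big\}\ge\frac1{18}\min\{1,\psi^2\}.$$

Now suppose $j>M/3$. Use Lemma 3 with $q=1$ and $g=M$, and take $Y=0$. Every choice of signs in $U=F_1\operatorname{diag}(\pm1)$ gives an explanation with all $\sigma_m=2$. Choosing each sign against the estimate makes every error at least $\delta_M/2$. Since $\psi\le3\sqrt{p/M}$, this suffices. Lemma 2 finishes both cases. ∎

### 6.2 Proof of Theorem 2(b)

Take $g=2j-1$, $q=\lfloor M/g\rfloor$ and $Y=[F_1,\dots,F_q]$.

Fix $a$ and declare the whole block $F_a$ to be corruption. Its $g$ factors then have zero coefficients and zero noise. We may assign them any level $t>0$, and assign level $2$ to the other factors.

If $j$ of the estimates in block $a$ were nonzero, then $\mathrm{err}_{(j)}$ would tend to infinity as $t\to0$. By Lemma 2, this would also happen along strict explanations. Hence at least $j$ estimates in each block are exactly zero. This gives $qj\ge M/4$ zero estimates, and $M$ of them when $j=1$.

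The same $Y$ has an explanation with $U=0$ and all $\sigma_m=2$. There, each of these zero estimates has relative error at least $\delta_g/2\ge\frac1{17}\sqrt{\gamma\min(1,p/j)}$. ∎

### 6.3 Proof of Theorem 4(a)

Partition the rows into at most $4/\gamma$ blocks, each of size at most $k/2$. Let $D_a$ be the diagonal indicator matrix of block $a$, and let $e_1$ be the first coordinate vector of $\mathbb R^p$. For each $a$, give $j$ factors the response $D_aXe_1$. This uses at most $M$ factors.

A common-set estimator returns $LY$ for a data-dependent matrix $L$ with $LX=I$. Since
$$\sum_aLD_aXe_1=e_1,$$
some block has a nonzero fit. Declare its $j$ responses to be corruption. These factors have zero coefficients and may be assigned any level $t>0$. The other factors receive level $1+\|E\|$. Letting $t\to0$ and applying Lemma 2 proves the claim. The same argument covers any common choice of row weights. ∎

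## 7 CONCLUSION

With unknown noise levels and worst-case orthogonal noise, the benefit of a shared corruption set depends on how many factors may be left unprotected. Under (2) and (3), we determined this trade-off up to constants when $\psi\le1$. We also showed that one common set can attain it once a sufficiently large multiple of $\gamma M$ factors is sacrificed.

Three limitations remain. When $\psi>1$, our bounds can differ by a factor of order $\sqrt{\theta/\gamma}$. Below the common-set threshold, we prove that the estimator exists but give no efficient algorithm. Finally, the lower bounds use non-Gaussian noise, so they do not exclude better rates under distributional assumptions.

## REFERENCES

[1] *Robust Multi-Factor Personality Prediction with Correlated Data Corruption in Social Media.* Manuscript.

[2] K. Bhatia, P. Jain, and P. Kar. Robust regression via hard thresholding. *NeurIPS*, 2015.

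[3] X. Zhang, L. Zhao, A. P. Boedihardjo, and C.-T. Lu. Robust regression via heuristic hard thresholding. *IJCAI*, 2017.

[4] C. Gao. Robust regression via multivariate regression depth. *Bernoulli*, 2020. arXiv:1702.04656.

[5] I. Diakonikolas, C. Gao, D. M. Kane, A. Pensia, and D. Xie. Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228, 2026.

[6] J. Steinhardt, M. Charikar, and G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

[7] I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart. Being robust (in high dimensions) can be practical. *ICML*, 2017.

[8] G. Lugosi and S. Mendelson. Multivariate mean estimation with direction-dependent accuracy. arXiv:2010.11921, 2020.

[9] Z. Chen and Y. Cherapanamjeri. Statistical barriers to affine-equivariant estimation. arXiv:2310.10758, 2023.

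[10] F. Alqallaf, S. Van Aelst, V. J. Yohai, and R. H. Zamar. Propagation of outliers in multivariate data. *Annals of Statistics*, 37(1):311–331, 2009.

[11] Y. Cheng, Z. Jiang, K. Munagala, and K. Wang. Group fairness in committee selection. arXiv:1905.04438, 2019.

[12] D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.

[13] B. Fain, A. Goel, and K. Munagala. The core of the participatory budgeting problem. *WINE*, 2016.

[14] R. S. Sezginer and M. L. Overton. The largest singular value of $e^XA_0e^{-X}$ is convex on convex sets of commuting matrices. *IEEE Transactions on Automatic Control*, 1990.

[15] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

## APPENDIX A: UPPER BOUNDS FOR GENERAL ESTIMATORS

Put $\omega^2=32\mu\gamma p$.

**LEMMA 4.** *Any two explanations of the same $Y$ satisfy*
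$$\sum_m\frac{\|\beta^{(m)}-\beta'^{(m)}\|^2}{\max(\sigma_m,\sigma_m')^2}\le\omega^2,$$
*and each summand is at most $16\theta$.*

*Proof.* Put $A=T\cup T'$, $\Delta=B-B'$ and $H=E'-E$. We have $X_{\bar A}\Delta=H_{\bar A}$ and $X^TH=0$, so
$$X_{\bar A}^TX_{\bar A}\,\Delta=-X_A^TH_A.$$
Let $D=\operatorname{diag}(\max(\sigma_m,\sigma'_m))$. By (1), $\|HD^{-1}\|\le2$. By (2), $X_{\bar A}^TX_{\bar A}\succeq I/2$. Hence $\|\Delta D^{-1}\|_F\le4\|X_A\|_F\le\omega$, and each column of $\Delta D^{-1}$ has norm at most $4\sqrt\theta$. ∎

**Reduction to finite families.** Fix $Y$. Allow estimates in the compact space $(\mathbb R^p\cup\{\infty\})^M$, with infinite error at $\infty$. For a given explanation, each inequality we claim defines a closed subset of this space. By the finite intersection property, it suffices to satisfy the inequality for an arbitrary finite family $\mathcal H$ of explanations. Any infinite coordinates can then be replaced by zero, which only lowers the errors.

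**Proof of Theorem 2(a).** Put $q=\lfloor6M/j\rfloor$. A *panel* is a $q$-tuple from $\mathcal H$. For factor $m$, the panel proposes the coefficient $b_m$ of its member with the smallest $m$-th noise level, breaking ties in a fixed way. Given an explanation $h$, call $m$ *covered* if this smallest level is at most $\sigma_m(h)$.

Suppose $h$ and the panel members are drawn independently from any one distribution on $\mathcal H$. Factor $m$ is uncovered only if $h$ has the strictly smallest of $q+1$ exchangeable levels. This has probability at most $1/(q+1)$. The minimax theorem therefore gives a distribution over panels under which, for every $h\in\mathcal H$, the expected number of uncovered factors is at most $M/(q+1)$.

Draw a panel from this distribution. Define $\hat\beta^{(m)}$ as the center of a smallest closed ball that contains $b_m$ with probability at least $2/3$. This is a deterministic estimate.

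Fix $h\in\mathcal H$, with coefficients $\beta^{(m)}$ and levels $\sigma_m$, and put
$$V_m=\mathbb E\big[\|b_m-\beta^{(m)}\|^2\,\mathbf 1\{m\text{ is covered}\}\big].$$
Applying Lemma 4 to $h$ and each panel member gives $\sum_mV_m/\sigma_m^2\le q\omega^2$.

At most $6M/(q+1)<j$ factors are uncovered with probability greater than $1/6$. For any other factor, Markov's inequality shows that the ball of radius $\sqrt{6V_m}$ about $\beta^{(m)}$ has probability at least $2/3$. The chosen ball is no larger and must intersect it. Thus $\|\hat\beta^{(m)}-\beta^{(m)}\|^2\le24V_m$, and
$$\sum_{i\ge j}\mathrm{err}_{(i)}^2\le24q\omega^2\le144\,\omega^2M/j.\qquad∎$$

**Proof of the upper bound in Theorem 1.** We use whichever of three estimators has the best bound.

1. For each factor, take the coefficient from the explanation with the smallest noise level for that factor. Lemma 4 gives $\mathrm{err}_m\le4\sqrt\theta$ for all $m$.
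2. Among the explanations with spread at most $\kappa$, take one whose largest noise level is smallest. Against any other such explanation, the denominators in Lemma 4 are at most $\kappa^2\sigma_m^2$. Hence $\mathrm{err}_{(j)}\le\kappa\omega/\sqrt j$.
3. Use the estimator of Theorem 2(a) with $\lceil j/2\rceil$ in place of $j$. At least $j/2$ terms of its sum are at least $\mathrm{err}_{(j)}^2$. Hence $\mathrm{err}_{(j)}\le24\omega\sqrt M/j$. ∎

## APPENDIX B: ANALYSIS OF ALGORITHM 1

**Termination and running time.** The initial pair is feasible for the first residual matrix. Refitting projects the weighted residuals orthogonally to the columns of $W^{1/2}X$. It therefore decreases $R^TWR$ in the semidefinite order and preserves feasibility.

The potential starts at $\log\eta^2+\Lambda$, never falls below $\log\eta^2$, and decreases by more than $\rho$ in every round but the last. This bounds the number of rounds. At termination, $R$ is the weighted least squares residual for $w$, the pair $(w,s)$ is feasible for $R$, and
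$$\Phi(w,s)\le\Phi(\tilde w,\tilde s)+2\rho\quad\text{for every feasible }(\tilde w,\tilde s).\tag{6}$$

For line 3, put $f=2\log\|W^{1/2}R\operatorname{diag}(s)^{-1/2}\|$. The case $R=0$ is trivial. For any matrix $N$ and positive diagonal $P,Q$, the product
$$(PNQ)^T(P^{-1}NQ^{-1})=QN^TNQ^{-1}$$
has spectral radius $\|N\|^2$. So $\|N\|^2\le\|PNQ\|\,\|P^{-1}NQ^{-1}\|$, which shows that $f$ is convex in $(\log w,\log s)$. It is also $2$-Lipschitz in the maximum norm.

Any pair becomes feasible when $s$ is multiplied by $e^{\max(f,0)}$. It therefore suffices to minimize the convex function $\Phi+\max(f,0)$. The bound on the potential confines a minimizer to the box
$$0\le\log(1/w_i)\le K\Lambda,\qquad0\le\log(s_m/\eta^2)\le M\Lambda.$$
The ellipsoid method reaches accuracy $\rho$ on this box in polynomial time.

**Proof of Lemma 1.** Double every weight that is at most $1/2$, and double every scale. The result is feasible, and $\Phi$ changes by $(1-|\bar S|/K)\log2$. By (6) and $\rho\le1/3$, we get $|\bar S|\le2K$.

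Fix an explanation with corrupted set $T$, and put $G=S\setminus T$. Then $|\bar G|\le3K$, so $X_G^TX_G\succeq I/2$. Write $\tilde X=W^{1/2}X$ and $\tilde R=W^{1/2}R$. We have
$$\tilde X_{\bar T}^T\tilde X_{\bar T}\succeq I/4,\qquad\|\tilde X_T\|^2\le1/2.$$
Let $\Pi$ be the orthogonal projection onto the column space of $\tilde X_{\bar T}$. For $z\in\mathbb R^M$, put $|z|_s^2=\sum_ms_mz_m^2$ and
$$f_1(z)=\|(I-\Pi)\tilde R_{\bar T}z\|,\qquad f_2(z)=\|\Pi\tilde R_{\bar T}z\|,\qquad f_3(z)=\|\tilde R_Tz\|.$$
These seminorms satisfy three inequalities.

- Feasibility gives $f_1^2+f_2^2+f_3^2\le|z|_s^2$.
- The normal equations read $\tilde X_{\bar T}^T\tilde R_{\bar T}=-\tilde X_T^T\tilde R_T$. They give $f_2/2\le f_3/\sqrt2$, that is, $f_2^2\le2f_3^2$.
- The columns of $R_{\bar T}-E_{\bar T}$ lie in the column space of $X_{\bar T}$, so $f_1(z)\le\|Ez\|$. For $z$ supported on $J$, this is at most $|z|_s/\sqrt q$.

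Obtain $W'$ by dividing the weights on $T$ by $4$. Split $z=z'+z''$ with $z'$ supported on $J$ and $z''$ supported off $J$. Then
$$\begin{aligned}
z^TR^TW'Rz&=f_1^2+f_2^2+\tfrac14f_3^2\\
&\le f_1^2+\tfrac34(f_2^2+f_3^2)\\
&\le\tfrac14\big(|z''|_s+|z'|_s/\sqrt q\big)^2+\tfrac34|z|_s^2\\
&\le(1+3/q)\big(|z''|_s^2+\tfrac56|z'|_s^2\big).
\end{aligned}$$
The last line uses $(b+a/\sqrt q)^2\le(1+3/q)(b^2+a^2/3)$.

So $W'$ is feasible after multiplying all scales by $1+3/q$, and those in $J$ by a further $5/6$. The scales stay at least $\eta^2$, because $s_m>3\eta^2$ on $J$. By (6),
$$-\frac2q\le\frac3q-\frac{|J|}M\log\frac65+\frac{\log4}q.$$
This gives $|J|<36M/q$. ∎

**Proof of Theorem 3.** It remains to bound the error. Put $\hat R=Y-X\hat B$ and $\Delta=\hat B-B$. Since $\hat B$ is the least squares fit on $S$,
$$\hat R_S^T\hat R_S\preceq R_S^TR_S\preceq2\operatorname{diag}(s).$$
The normal equations on $S$, together with $X^TE=0$, give
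$$X_G^TX_G\,\Delta=X_{S\cap T}^T\hat R_{S\cap T}-X_{\bar G}^TE_{\bar G}.$$
Keep the columns outside $J$, and divide column $m$ by $\max(\sigma_m,\eta)$. After this scaling, $\hat R_{S\cap T}$ has operator norm at most $\sqrt{2q}$, and $E_{\bar G}$ has operator norm at most $1$. By (2),
$$\|X_{S\cap T}\|_F^2\le\mu\gamma p,\qquad\|X_{\bar G}\|_F^2\le3q\mu\gamma p.$$
Since $X_G^TX_G\succeq I/2$, the required sum is at most $4(\sqrt2+\sqrt3)^2q\mu\gamma p\le40q\mu\gamma p$. ∎

**Proof of Theorem 4(b).** Take $q=\lceil36M/j\rceil\le37M/j$, $K=qk$ and $\rho=1/q$. The hypothesis gives $3K\le\alpha n$, and Lemma 1 gives $|J|<j$.

Run the algorithm along a sequence $\eta\to0$. Some set $S$ occurs infinitely often, and we choose that set. For any fixed explanation, it occurs with $\eta\le\min_m\sigma_m$, so Theorem 3 gives (5). Applying this with $\lceil j/2\rceil$ in place of $j$ proves the second claim. ∎

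## APPENDIX C: PROOFS OF LEMMAS 2 AND 3

**Proof of Lemma 2.** By (2) and (3), the rows of $X$ contain two disjoint bases of $\mathbb R^p$. Enlarge the corrupted set to a set $T$ of size $k$ that contains both. Let
$$\mathcal V=\{v\in\mathbb R^n:\operatorname{supp}v\subseteq T,\ X^Tv=0\}.$$
Its dimension is $k-p\ge2M$. Every row in $T$ is a linear combination of the other rows in $T$. Hence every coordinate vector $e_i$ with $i\in T$ has a nonzero projection on $\mathcal V$.

Choose $H\in\mathbb R^{n\times M}$ with columns in $\mathcal V$ such that
$$E^TH=0,\qquad H^TH=2\operatorname{diag}(\sigma_m^2)-E^TE\succ0.$$
The dimension of $\mathcal V$ permits this. Then $E+H$ has Gram matrix $2\operatorname{diag}(\sigma_m^2)$ and is orthogonal to $X$. Each of its columns has a nonzero projection on $\mathcal V$, since it has positive inner product with the corresponding column of $H$.

Let $O$ be a uniformly random rotation of $\mathcal V$, acting as the identity on $\mathcal V^\perp$, and put $E'=O(E+H)$. This preserves the Gram matrix and the orthogonality to $X$, and $E'=E$ outside $T$. Each entry of $E'$ in a row of $T$ has a distribution without atoms. Almost surely, every column of $U'=Y-XB-E'$ therefore has support exactly $T$. ∎

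**Proof of Lemma 3.** We use the matrix Chernoff bounds [15]. Let $\Sigma$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $L$.

- If $\mathbb E\Sigma\preceq I$, then $\Pr(\|\Sigma\|\ge4)\le d(e/4)^{4/L}$.
- If $\mathbb E\Sigma=I$, then $\Pr(\lambda_{\min}(\Sigma)\le1/2)\le de^{-1/(8L)}$.

Put $r=\min(p,g)$ and $\nu=\gamma/4$, and let $X_0$ consist of the first $r$ columns of $X$. Let $Z\in\mathbb R^{r\times g}$ have columns that cycle through the coordinate vectors, each divided by $\sqrt{\lceil g/r\rceil}$. Then $\|Z\|\le1$. Let $v_l$ be the coordinate vector used in column $l$, viewed in $\mathbb R^p$.

Let $D_1,\dots,D_q$ be diagonal matrices whose diagonal entries are independent Bernoulli($\nu$) variables. Define
$$F_a=\nu^{-1/2}D_aX_0Z,\qquad H=\nu^{-1/2}\big[(D_1-\nu I)X_0,\dots,(D_q-\nu I)X_0\big].$$
The rows of $H$ are independent and $\mathbb EH^TH=(1-\nu)I$. By (3), their squared norms are at most
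$$\frac{4q\mu p}k\le L:=\frac1{32\log(2M)}.$$
Each matrix $\nu^{-1}X_0^TD_aX_0$ has mean $I$ and summands of norm at most $L$. The scalar Chernoff bound gives $\Pr(\operatorname{tr}D_a>k/2)\le e^{-k/12}$.

Since $qr\le2M$, a union bound shows that, except with probability at most $3(2M)^{-3}<1$,
$$\|H\|\le2,\qquad X_0^TD_aX_0\succeq\tfrac\nu2I,\qquad\operatorname{tr}D_a\le k/2\qquad\text{for all }a.$$
Fix such an outcome. The norm bound follows from
$$(I-XX^T)[F_1,\dots,F_q]=(I-XX^T)H(I_q\otimes Z).$$
Finally,
$$\langle v_l,X^TF_a^{(l)}\rangle\ge\frac{\sqrt\nu}{2\sqrt{\lceil g/r\rceil}}\ge\frac{\sqrt{\gamma r/g}}{4\sqrt2}\ge\delta_g.\qquad∎$$
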